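# Budget-Constrained Bandits with Multiple Plays: An Area Law and an Unavoidable $\sqrt{\log K}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the adversarial bandit problem of Zhou and Tomlin, in which $K$ of $N$ arms are played per round until a budget $B$ runs out. For every compact set $\mathcal O$ of permitted reward–cost pairs, every $K\le N/2$, and every budget above a mild threshold, we determine the minimax regret up to universal constants and an additive $K$. It consists of two terms.

The first term is $B$ times a normalized area of the convex hull of $\mathcal O$. Sublinear regret is therefore possible exactly when $\mathcal O$ lies on a line, and the published $O(\sqrt{NB\log(N/K)})$ bound fails for every other $\mathcal O$.

The second term grows as $\sqrt{NB}$ and contains no $\log(N/K)$. However, when cheap outcomes have the better reward-to-cost ratio, it carries a factor $\sqrt{1+\log\min\{K,c_{\max}/c_{\min}\}}$. The same arguments show that, over long horizons, the minimax regret of ordinary multiple-play bandits whose best set loses at most $L$ is $\Theta(\sqrt{NL\log(eK)})$.

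## 1 Introduction

In a budget-constrained bandit problem, each play of an arm yields a reward and incurs a cost, and the game lasts as long as the player can pay. Zhou and Tomlin (2018) formulated an adversarial version with $K$ plays per round and no option to skip a round. They stated a regret bound of order $\sqrt{NB\log(N/K)}$ against the best fixed set of arms, and a lower bound of order $(1-K/N)^2\sqrt{NB/K}$. For a further upper bound they assumed that rewards cover costs (their Assumption 1).

That assumption points to a general question. Rewards and costs are rarely unrelated: an expensive advertising slot, for instance, tends to attract more clicks. How does the best achievable regret depend on what is known about their relation?

We describe this knowledge by a set $\mathcal O$ in the plane that contains all reward–cost pairs, and we answer the question for every $\mathcal O$. There are two obstacles to low regret.

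The first is that the player does not know what a unit of saved budget will buy later. We show that the price of this uncertainty is proportional to a normalized area of the convex hull of $\mathcal O$. It is linear in $B$ even when rewards cover costs.

The second arises only with multiple plays. After hiding $K/2$ good arms, the adversary can make them cheap. The best set then spends at half its former rate, which leaves time to hide another $K/4$ good arms among almost as many candidates as before. Repeating this about $\log K$ times multiplies the cost of learning by $\sqrt{\log K}$. A matching algorithm shows that there is no third obstacle.

### Related Work

Without costs, the multiple-play problem was studied by Uchiya, Nakamura, and Kudo (2010). Its minimax regret over $T$ rounds is $\Theta(\sqrt{NKT})$ for $K\le N/2$ (Audibert, Bubeck, and Lugosi 2014; Lattimore et al. 2018). With costs and $K=1$, Rangi, Franceschetti, and Tran-Thanh (2019) also stated a $\sqrt B$ bound.

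Immorlica et al. (2019) ruled out sublinear regret for adversarial bandits with knapsacks, in a model with a time horizon and a free null arm; see also Balseiro and Gur (2019). Our linear lower bound uses their two-phase dilemma between spending and saving. What we add is a way to place that dilemma inside an arbitrary outcome set, together with a matching upper bound. Fikioris and Tardos (2023) restrict the adversary differently, by limiting the variation of each arm over time, and study competitive ratios.

Our second term is related to first-order bounds, which depend on the loss $L$ of the best set. For semi-bandits, these were obtained by Neu (2015) and Lykouris, Sridharan, and Tardos (2018). Wei and Luo (2018) and Bubeck and Sellke (2020) reached $\sqrt{NL}$ up to logarithmic factors and lower-order terms. The latter analysis groups the optimal arms by their losses on a dyadic scale, a structure that our hard instance also has. The lower bound for $K=1$ is $\Omega(\sqrt{NL})$ (Gerchinovitz and Lattimore 2016), and we know of no larger one for $K>1$. The logarithmic factor found by Bacchiocchi, Cesari, and Colomboni (2026) comes from adaptive adversaries, whereas all adversaries here are oblivious.

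## 2 Main Results

Section 2.1 treats the budget-constrained game, and Section 2.2 gives the consequence for a fixed horizon. Table 1 lists some special cases. The theorems are derived in Section 3 from four lemmas, which are proved in the appendix.

| Permitted pairs $(r,c)$, where $c_{\min}\le c\le1$ | Minimax regret |
|---|---|
| $0\le r\le1$ | $\frac{1-c_{\min}}{c_{\min}}B+\frac1{c_{\min}}\sqrt{NB}$ |
| $c\le r\le 1$ | $\frac{(1-c_{\min})^2}{c_{\min}}B+\frac{1-c_{\min}}{c_{\min}}\sqrt{NB}$ |
| $r=1$ | $\frac{1-c_{\min}}{c_{\min}}\sqrt{NB\,(1+\log\min\{K,1/c_{\min}\})}$ |
| $r=c-c_{\min}$ | $(1-c_{\min})\sqrt{NB}$ |

*Table 1: Instances of Theorem 1, up to universal constants and an additive $K$.*

### 2.1 Budget-Constrained Setting

Let $1\le K<N$, and let $\mathcal O\subset[0,1]\times(0,1]$ be a nonempty compact set known to the player. An adversary fixes outcomes $(r_i(t),c_i(t))\in\mathcal O$ for all arms $i\in[N]$ and rounds $t\ge1$. In round $t$, the player selects a set $a_t$ of $K$ arms and sees their outcomes.

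For a sequence of selections $\pi$, let $G_\pi(t)$ and $C_\pi(t)$ be the total reward and cost of the first $t$ rounds. The number of rounds paid for is $\tau_\pi=\max\{t:C_\pi(t)\le B\}$, and the gain is $G_\pi=G_\pi(\tau_\pi)$. Here $\pi$ is either a fixed $K$-set $S$ or the play of a randomized algorithm $\mathcal A$. In the analysis we let $\mathcal A$ keep selecting sets after the game has ended. The minimax regret is

$$\mathcal R^*=\inf_{\mathcal A}\ \sup_{\text{outcomes}}\Big(\max_{|S|=K}G_S-\mathbb E[G_{\mathcal A}]\Big).$$

For a point $z=(r(z),c(z))$, write $\rho(z)=r(z)/c(z)$. Let $c_{\min},c_{\max}$ and $\rho_{\min},\rho_{\max}$ be the extreme costs and ratios on $\mathcal O$, and let $\bar{\mathcal O}$ be its convex hull. Define

$$\Delta=\rho_{\max}-\rho_{\min},\qquad \kappa=1-\frac{c_{\min}}{c_{\max}},\qquad \omega=\max_{(r,c),(r',c)\in\bar{\mathcal O}}\frac{r-r'}{c},\qquad \Gamma=\kappa\omega .$$

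The length of the section of $\bar{\mathcal O}$ at cost $c$ is concave in $c$, and its maximum lies between $\omega c_{\min}$ and $\omega c_{\max}$. Hence $\Gamma$ is a normalized area:

$$\frac{\operatorname{area}(\bar{\mathcal O})}{c_{\max}^2}\le\Gamma\le\frac{2\operatorname{area}(\bar{\mathcal O})}{c_{\min}c_{\max}}.\tag{1}$$

Finally, fix any cheapest outcome $v\in\mathcal O$ and any most expensive outcome $u\in\mathcal O$, taking $u=v$ if $\kappa=0$. Put $D=\rho(v)-\rho(u)$ and

$$\Lambda=\begin{cases}1+\log\min\{K,\ c_{\max}/c_{\min}\}&\text{if }D>0,\\ 1&\text{if }D\le0.\end{cases}$$

Theorems 1–3 assume that

$$B\ge3c_{\max}N\Lambda.\tag{2}$$

**Theorem 1.** *There is a universal constant $c_0>0$ such that, for every $\mathcal O$ and $K\le N/2$,*

$$c_0\Phi-K\le\mathcal R^*\le110\,\Phi+K,\qquad\text{where}\quad\Phi=\Gamma B+\Delta\sqrt{c_{\max}NB\Lambda}.$$

#### Upper Bound on the Regret

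Algorithm 1 works with *payoffs* $x_i(t)$ and *sizes* $y_i(t)$ that satisfy $|x_i(t)|\le y_i(t)\le1$ and are observed for the played arms. Its parameters are a size budget $Y$ and a real number $k\in[1,K]$. Write $\Lambda_k=1+\log(K/k)$ and $\theta=k/N$, and define

$$d(s,w)=\int_w^s\frac{s-\xi}{\xi(\xi+\theta)}\,d\xi\qquad(s\ge0,\ w>0).$$

This is the Bregman divergence of a function with second derivative $1/(\xi(\xi+\theta))$. That function resembles the negative entropy below $\theta$ and the logarithmic barrier above $\theta$.

> **Algorithm 1** (parameters $k\in[1,K]$ and $Y\ge N\Lambda_k$)
>
> **Initialize:** $\varepsilon=\frac12\sqrt{N\Lambda_k/Y}$, $\gamma=\varepsilon\theta$, $\eta=\varepsilon/8$, $V_1=[N]$, and $w_i(1)=K/N$.
>
> In round $t=1,2,\dots$:
>
> 1. Set $p_i=(1-\gamma|V_t|/K)\,w_i(t)+\gamma$ for $i\in V_t$, and $p_i=0$ otherwise.
> 2. Draw $a_t$ with marginals $p$ by dependent rounding.
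> 3. For $i\in a_t$, set $\hat y_i(t)=y_i(t)/p_i$ and $\hat x_i(t)=(x_i(t)+\gamma\hat y_i(t))/p_i$. All other estimates are $0$.
> 4. Set $V_{t+1}=\{i\in V_t:\sum_{s\le t}\hat y_i(s)\le2Y\}$. If $|V_{t+1}|<K$, play arbitrarily from now on, with $V_s=\emptyset$ and zero estimates for $s>t$.
> 5. Let $w(t+1)$ maximize $\sum_{i\in V_t}[\eta w_i\hat x_i(t)-d(w_i,w_i(t))]$ over the vectors $w\in[0,1]^N$ that sum to $K$ and vanish outside $V_{t+1}$.

The algorithm is a form of mirror descent (Audibert, Bubeck, and Lugosi 2014) with an optimistic bias in the style of Exp3.P (Auer et al. 2002). Entropy and barrier regularizers were combined in another way by Bubeck, Cohen, and Li (2018). The exclusion of poor arms goes back to Allenberg et al. (2006).

In the budget-constrained game we take $Y=B/c_{\max}$ and $y=c/c_{\max}$, and choose $x$ and $k$ as follows.

- **Case 1: $\kappa\ge1/2$ and $D>0$.** Take $x=-y$ and $k=\max\{1,Kc_{\min}/c_{\max}\}$.
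- **Case 2: $\kappa\ge1/2$ and $D\le0$.** Take $x=y$ and $k=K$.
- **Case 3: $\kappa<1/2$.** Take $x=(r-\lambda c)/(\Delta c_{\max})$ and $k=\max\{1,K/2\}$. The price $\lambda\in\{\rho_{\min},\rho_{\max}\}$ depends only on $\mathcal O$ and is specified in Section 3. If $\Delta=0$, take $x=0$.

**Theorem 2.** *For every $\mathcal O$ and $K<N$, Algorithm 1 with these choices has expected regret at most*

$$4\Gamma B+110\,\Delta\sqrt{c_{\max}NB\Lambda}+K.$$

#### Lower Bounds on the Regret

**Theorem 3.** *Let $m=\min\{K,N-K\}$. For every $\mathcal O$:*

*(a) $\mathcal R^*+K\ge\frac{m}{64K}\Gamma B-3\Delta\sqrt{c_{\max}NB}$.*

*(b) If $K\le N/2$, then $\mathcal R^*+K\ge\frac1{720}\Delta\sqrt{c_{\max}NB}$.*

*(c) If $K\le N/2$ and $D>0$, then $\mathcal R^*+K\ge\frac1{720}D\sqrt{c_{\max}NB\Lambda}$.*

Together with (1), Theorems 2 and 3(a) give a dichotomy.

**Corollary 1.** *Fix $\mathcal O$ and $1\le K<N$, and let $B\to\infty$. If $\mathcal O$ lies on a line, then $\mathcal R^*=O(\sqrt B)$. Otherwise $\mathcal R^*=\Theta(B)$.*

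Apply this to a small triangle inside $\{c_{\min}<c<r<1\}$, where Assumption 1 of Zhou and Tomlin (2018) holds. It follows that their Theorem 2, Proposition 1, and Theorem 5 (with $\delta=1/B$) cannot hold as stated. Their proof of Theorem 2 replaces sums over a common horizon by sums that end at two different stopping times, and the omitted terms can be of order $B$. The case $K=1$ likewise excludes the $\sqrt B$ regret against the best fixed arm claimed by Rangi, Franceschetti, and Tran-Thanh (2019).

### 2.2 Fixed-Horizon Setting

Now remove the budget. There are $T$ rounds with losses $\ell_i(t)\in[0,1]$ fixed in advance, and the player sees the losses of its $K$ arms. It is told that some $K$-set has total loss at most $L$. Regret is its expected loss minus that of the best $K$-set.

**Theorem 4.** *Let $K\le N/2$, $L\le KT$, and $\Lambda'=1+\log\min\{K,KT/L\}$. If $L\ge N\Lambda'$, the minimax regret is $\Theta(\sqrt{NL\Lambda'})$, with universal constants.*

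For $L=KT$ this is the familiar $\sqrt{NKT}$, and for $T\ge L$ it is $\sqrt{NL\log(eK)}$. If instead the best set *gains* at most $g$, the analysis of Exp3.M gives regret $O(\sqrt{gN\log(N/K)})$ (Uchiya, Nakamura, and Kudo 2010). Taking $N=2K$ in Theorem 4 shows that no algorithm satisfies the corresponding bound for losses.

## 3 Proofs

We first record some elementary facts. Every sequence of selections satisfies

$$B-Kc_{\max}<C_\pi(\tau_\pi)\le B.\tag{3}$$

Since $r(u)\le1$, and by (2),

$$\rho_{\max}c_{\max}\le1+\Delta c_{\max},\qquad 3Kc_{\max}\le2\sqrt{c_{\max}NB}.\tag{4}$$

Let $r=\alpha+\beta c$ be the line through $u$ and $v$. If $\kappa=0$, take $\alpha=0$ and $\beta=\rho(u)$. The segment from $v$ to $u$ lies in $\bar{\mathcal O}$, and the ratios along it lie between $\rho(u)$ and $\rho(v)$. Therefore

$$|r-\alpha-\beta c|\le\omega c\ \text{ on }\mathcal O,\qquad D=\frac{\alpha\kappa}{c_{\min}},\qquad\Delta\le|D|+2\omega.\tag{5}$$

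### Proof of Theorem 1

The upper bound follows from Theorem 2. By Theorem 3(b), $\Delta\sqrt{c_{\max}NB}=O(\mathcal R^*+K)$. Theorem 3(a) then gives $\Gamma B=O(\mathcal R^*+K)$.

If $D\le0$ or $\kappa<1/2$, then $\Lambda<2$ and we are done. Otherwise (5) gives $\Delta\le D+4\Gamma$, so by (2),

$$\Delta\sqrt{c_{\max}NB\Lambda}\le D\sqrt{c_{\max}NB\Lambda}+4\Gamma B.$$

Theorem 3(c) bounds the first term on the right. ∎

### Proof of Theorem 2

Write $X_\pi(t)$ and $Y_\pi(t)$ for cumulative payoffs and sizes, and $Y_i(t)$ for the cumulative size of arm $i$. Because the game ends at a random time, we need a bound on the running maximum of the regret.

**Lemma 1.** *Let payoffs and sizes be fixed in advance. Suppose that a $K$-set $S$ and a deterministic time $T$ satisfy*

$$Y_S(T)\le Y,\qquad\sum_{i=1}^N\min\{Y_i(T),Y\}\le\frac{NY}k.\tag{6}$$

*Let $Z$ be the maximum of $X_S(n)-X_{\mathcal A}(n)$ over all $0\le n\le T$ with $Y_{\mathcal A}(n)\le Y$. Then Algorithm 1 has $\mathbb E[Z]\le54\sqrt{NY\Lambda_k}$.*

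Note that $Z\ge0$. If $\Delta=0$, every algorithm has regret at most $K$ by (3) and (4), so assume $\Delta>0$. Let $S$ be a best fixed set, and write $\tau=\tau_{\mathcal A}$.

In Cases 1 and 2 we have $\omega\le2\Gamma$ and $|\alpha|\le2\Delta c_{\min}\le\Delta c_{\max}$. Also $|\beta|c_{\max}=|r(u)-\alpha|\le1+\Delta c_{\max}$. By (5), each gain $G_\pi$ is within $\omega B$ of $\alpha K\tau_\pi+\beta C_\pi(\tau_\pi)$. With (3), this gives

$$G_S-G_{\mathcal A}\le\alpha K(\tau_S-\tau)+4\Gamma B+K+\Delta c_{\max}K.\tag{7}$$

**Case 1.** Here $\alpha>0$. Apply Lemma 1 to $S$ and $T=\tau_S$. Condition (6) holds because $Y_i(T)\le T\le B/(Kc_{\min})$. If $\tau<\tau_S$, then

$$Kc_{\min}(\tau_S-\tau)\le B-C_S(\tau)\le C_{\mathcal A}(\tau)-C_S(\tau)+Kc_{\max}\le c_{\max}(Z+K).$$

Thus $\alpha K(\tau_S-\tau)\le2\Delta c_{\max}(Z+K)$. This also holds trivially if $\tau\ge\tau_S$.

**Case 2.** Here $\alpha\le0$. Apply Lemma 1 to a set $S_0$ with the smallest stopping time, and to $T=\tau_{S_0}$. Every $K$-set has size at most $Y$ at time $T$, so averaging over sets gives (6). If $\tau>T$, then

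$$Kc_{\min}(\tau-T)\le B-C_{\mathcal A}(T)\le C_{S_0}(T)-C_{\mathcal A}(T)+Kc_{\max}\le c_{\max}(Z+K).$$

Since $\tau_S\ge T$, we again have $\alpha K(\tau_S-\tau)\le2\Delta c_{\max}(Z+K)$, whether or not $\tau>T$.

In both cases $\Lambda_k=\Lambda$, and (7) is at most $4\Gamma B+K+\Delta c_{\max}(2Z+3K)$. Lemma 1 and (4) give the theorem.

**Case 3.** Let $\lambda$ be an endpoint of $[\rho_{\min},\rho_{\max}]$ farthest from $\beta$. Apply Lemma 1 to $S$ and $T=\tau_S$. Condition (6) holds because $T\le2Y/K$, and we have $\Lambda_k<2$. Put $\sigma=\min\{\tau,\tau_S\}$ and define the affine function

$$f(\mu)=\big[G_S(\sigma)-\mu C_S(\sigma)\big]-\big[G_{\mathcal A}(\sigma)-\mu C_{\mathcal A}(\sigma)\big].$$

It has three properties:

- $f(\lambda)\le\Delta c_{\max}Z$, by the definition of $Z$.
- $f(\beta)\le2\omega B$, by (5), because the terms $\alpha K\sigma$ cancel.
- Its slope is at most $\kappa B$ in absolute value, because both costs are at most $B$ and the smaller is at least $1-\kappa$ times the larger.

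At most one of $S$ and $\mathcal A$ pays for rounds after $\sigma$. Let $\lambda'\in[\rho_{\min},\rho_{\max}]$ be its total reward in those rounds divided by its total cost in them. If there are no such rounds, let $\lambda'=\lambda$. By (3) and (4),

$$G_S-G_{\mathcal A}=f(\lambda')+\lambda'\big(C_S(\tau_S)-C_{\mathcal A}(\tau)\big)\le f(\lambda')+K+\Delta c_{\max}K.$$

If $|D|<\Delta/2$, then $\Delta\le4\omega$ by (5), and the slope bound gives $f(\lambda')\le f(\lambda)+4\Gamma B$.

If $|D|\ge\Delta/2$, then

$$|\lambda-\beta|\ge|\rho(v)-\beta|=|D|/\kappa\ge\Delta/(2\kappa).$$

Both $\lambda'$ and $\beta$ lie on the same side of $\lambda$. Hence $\lambda'=(1-\xi)\lambda+\xi\beta$ with $0\le\xi\le2\kappa<1$, and $f(\lambda')=(1-\xi)f(\lambda)+\xi f(\beta)$.

Either way, $f(\lambda')\le\Delta c_{\max}Z+4\Gamma B$. Lemma 1 and (4) complete the proof. ∎

### Proof of Theorem 3

It suffices to give random outcome sequences on which every algorithm has the stated expected regret. Each sequence ends with a single repeated outcome, which fixes the value of any saved budget.

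**Lemma 2.** *Suppose that all outcomes after round $T$ equal $z\in\mathcal O$. Put $P_\pi(t)=G_\pi(t)-\rho(z)C_\pi(t)$. Then:*

*(i) $G_\pi\le\rho(z)B+P_\pi(\min\{\tau_\pi,T\})$.*

*(ii) If $C_\pi(T)\le B$, then $G_\pi\ge\rho(z)B+P_\pi(T)-K$.*

*(iii) In all cases, $G_\pi\ge\rho(z)B+P_\pi(T)-K-\Delta\big(2Kc_{\max}+(C_\pi(T)-B)^+\big)$.*

The next lemma finds two points with equal ratios and different costs in any hull of positive area.

**Lemma 3.** *If $\Gamma>0$, there are $z_1,z_2\in\bar{\mathcal O}$ with a common ratio $\lambda$ and costs $c_1>c_2$ such that*

$$\min\{\rho_{\max}-\lambda,\ \lambda-\rho_{\min}\}\cdot(1-c_2/c_1)\ge\Gamma/16.$$

**Part (a).** Identical arms show that $\mathcal R^*\ge0$, so assume $\Gamma>0$. Take $z_1,z_2$ from Lemma 3, and let $T=\lfloor B/(Kc_1)\rfloor\ge B/(2Kc_1)$.

In the first $T$ rounds, draw all outcomes independently from $\mathcal O$, with mean $z_1$ for arms $1,\dots,m$ and mean $z_2$ for the other arms. All later outcomes equal one independently drawn point $z\in\mathcal O$. Its ratio is $\rho_{\min}$ with probability $(\rho_{\max}-\lambda)/\Delta$ and $\rho_{\max}$ otherwise. Thus $\mathbb E[\rho(z)]=\lambda$.

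Up to round $T$, the process $M(t)=G_{\mathcal A}(t)-\lambda C_{\mathcal A}(t)$ is a martingale whose increments are at most $\Delta Kc_{\max}$ in absolute value. The time $\min\{\tau_{\mathcal A}+1,T\}$ is a stopping time. By Lemma 2(i), the independence of $z$, and optional stopping,

$$\mathbb E[G_{\mathcal A}]\le\lambda B+\mathbb E\big[M(\min\{\tau_{\mathcal A},T\})\big]\le\lambda B+\Delta Kc_{\max}.$$

If $\rho(z)=\rho_{\min}$, let $S=\{1,\dots,K\}$. Otherwise let $S$ consist of $K$ arms of mean $z_2$. Then

$$\mathbb E[P_S(T)]=mT(c_1-c_2)\frac{(\rho_{\max}-\lambda)(\lambda-\rho_{\min})}{\Delta}\ge\frac m{64K}\Gamma B,$$

where we used that the fraction is at least half the minimum in Lemma 3.

Given $z$, the cost $C_S(T)$ has mean at most $B$ and variance at most $c_{\max}B$. Hence $\mathbb E(C_S(T)-B)^+\le\sqrt{c_{\max}B}$. Lemma 2(iii) now gives

$$\mathbb E[G_S-G_{\mathcal A}]\ge\frac m{64K}\Gamma B-K-3\Delta Kc_{\max}-\Delta\sqrt{c_{\max}B},$$

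and (4) proves (a).

The remaining parts use the construction sketched in the introduction. Write $L_\pi(t)$ for cumulative losses.

**Lemma 4.** *Let $K\le N/2$, $k\in[1,K]$, $L\ge N\Lambda_k$, and $T=\lfloor L/k\rfloor$. There are random losses $\ell_i(t)\in\{0,1\}$ and a random $K$-set $S$, drawn before play, such that $L_S(T)\le L$ always and every algorithm satisfies*

$$\mathbb E\big[\min\{L_{\mathcal A}(T),L\}-L_S(T)\big]\ge\frac1{360}\sqrt{NL\Lambda_k}.$$

**Part (b).** Assume $\Delta>0$, and choose $z\in\mathcal O$ with $|\rho(u)-\rho(z)|\ge\Delta/2$. The values of $r-\rho(z)c$ at $u$ and $z$ differ by some $b\ge\Delta c_{\max}/2$.

Use Lemma 4 with $k=K$ and $L=B/c_{\max}$. Represent loss $0$ by whichever of $u,z$ has the larger value, and loss $1$ by the other. After round $T$, use $z$. Since $KTc_{\max}\le B$, every sequence of selections pays for the first $T$ rounds. Lemma 2(i) and (ii) give

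$$G_S-G_{\mathcal A}\ge b\,\big(L_{\mathcal A}(T)-L_S(T)\big)-K.$$

Taking expectations proves (b).

**Part (c).** Use Lemma 4 with $k=\max\{1,Kc_{\min}/c_{\max}\}$ and $L=B/(3c_{\max})$. Then $\Lambda_k=\Lambda$ and $KTc_{\min}\le c_{\max}L$. Represent loss $0$ by $v$ and loss $1$ by $u$, and use $z=v$ after round $T$. For $t\le T$,

$$P_\pi(t)=-Dc_{\max}L_\pi(t),\qquad C_\pi(t)\le c_{\max}\big(L_\pi(t)+L\big).$$

In particular $C_S(T)\le B$. If $\tau_{\mathcal A}<T$, then (3) gives $L_{\mathcal A}(\tau_{\mathcal A})>2L-K\ge L$. So in all cases

$$L_{\mathcal A}(\min\{\tau_{\mathcal A},T\})\ge\min\{L_{\mathcal A}(T),L\}.$$

By Lemma 2(i) and (ii),

$$G_S-G_{\mathcal A}\ge Dc_{\max}\big(\min\{L_{\mathcal A}(T),L\}-L_S(T)\big)-K.$$

Taking expectations and using $360\sqrt3\le720$ proves (c). ∎

### Proof of Theorem 4

Let $k=\max\{1,L/T\}$, so that $\Lambda_k=\Lambda'$ and $L/k\le T$. The lower bound is Lemma 4, padded with rounds of zero loss.

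For the upper bound, run Algorithm 1 with $x=-\ell$, $y=\ell$, and $Y=216^2L$. Restart it after any round in which its loss in the current run exceeds $Y$. Let $S$ be a best set for the whole game.

Conditionally on the past, Lemma 1 applies to each run, with the remaining rounds as horizon, because $\min\{T,Y\}\le Y/k$. The regret of a run against $S$ is at most $Z+K$. If another run follows, then $Z\ge Y-K-L\ge Y/2$. By Markov's inequality, this has conditional probability at most $108\sqrt{N\Lambda'/Y}\le1/2$.

The expected number of runs is therefore at most $2$, and the regret is at most $108\sqrt{NY\Lambda'}+2K=O(\sqrt{NL\Lambda'})$. ∎

## 4 Discussion and Conclusion

We determined the order of the minimax regret in the model of Zhou and Tomlin for every set of permitted outcomes. Restricting outcomes to a region such as $r\ge c$ lowers the coefficient of $B$, but only an affine relation between reward and cost removes it. For finite budgets, the results also say how thin the set must be. If $c_{\min}\ge1/2$, regret $O(\sqrt{NB})$ is attainable in the first row of Table 1 exactly when $1-c_{\min}=O(\sqrt{N/B})$. In the second row, the condition is $1-c_{\min}=O((N/B)^{1/4})$.

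We have not optimized the constants. For $K>N/2$, Corollary 1 still holds, but our bounds do not give the sharp dependence on $N-K$. It also remains open how the characterization changes when each arm has its own outcome set.

## References

Allenberg, C.; Auer, P.; Györfi, L.; and Ottucsák, G. 2006. Hannan consistency in on-line learning in case of unbounded losses under partial monitoring. *ALT*.

Audibert, J.-Y.; Bubeck, S.; and Lugosi, G. 2014. Regret in online combinatorial optimization. *Mathematics of Operations Research* 39(1).

Auer, P.; Cesa-Bianchi, N.; Freund, Y.; and Schapire, R. E. 2002. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32(1).

Bacchiocchi, F.; Cesari, T.; and Colomboni, R. 2026. An efficient minimax-optimal algorithm for adversarial $m$-set bandits. arXiv:2608.12231.

Balseiro, S. R., and Gur, Y. 2019. Learning in repeated auctions with budgets: Regret minimization and equilibrium. *Management Science* 65(9).

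Bubeck, S.; Cohen, M. B.; and Li, Y. 2018. Sparsity, variance and curvature in multi-armed bandits. *ALT*.

Bubeck, S., and Sellke, M. 2020. First-order Bayesian regret analysis of Thompson sampling. *ALT*.

Fikioris, G., and Tardos, É. 2023. Approximately stationary bandits with knapsacks. arXiv:2302.14686.

Gandhi, R.; Khuller, S.; Parthasarathy, S.; and Srinivasan, A. 2006. Dependent rounding and its applications to approximation algorithms. *Journal of the ACM* 53(3).

Gerchinovitz, S., and Lattimore, T. 2016. Refined lower bounds for adversarial bandits. arXiv:1605.07416.

Immorlica, N.; Sankararaman, K. A.; Schapire, R.; and Slivkins, A. 2019. Adversarial bandits with knapsacks. *FOCS*. arXiv:1811.11881.

Lattimore, T.; Kveton, B.; Li, S.; and Szepesvári, C. 2018. TopRank: A practical algorithm for online stochastic ranking. *NeurIPS*.

Lykouris, T.; Sridharan, K.; and Tardos, É. 2018. Small-loss bounds for online learning with partial information. *COLT*.

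Neu, G. 2015. First-order regret bounds for combinatorial semi-bandits. *COLT*.

Rangi, A.; Franceschetti, M.; and Tran-Thanh, L. 2019. Unifying the stochastic and the adversarial bandits with knapsack. arXiv:1811.12253.

Uchiya, T.; Nakamura, A.; and Kudo, M. 2010. Algorithms for adversarial bandit problems with multiple plays. *ALT*.

Wei, C.-Y., and Luo, H. 2018. More adaptive algorithms for adversarial bandits. *COLT*.

Zhou, D. P., and Tomlin, C. J. 2018. Budget-constrained multi-armed bandits with multiple plays. *AAAI*. arXiv:1711.05928.

## A Proofs for the Upper Bounds

### Proof of Lemma 1

We use the following result of Gandhi et al. (2006). Given $p\in[0,1]^N$ with sum $K$, dependent rounding returns a $K$-set whose indicators $I_i$ satisfy $\mathbb E[I_i]=p_i$ and, for every $U\subseteq[N]$,

$$\mathbb E\prod_{i\in U}I_i\le\prod_{i\in U}p_i,\qquad\mathbb E\prod_{i\in U}(1-I_i)\le\prod_{i\in U}(1-p_i).\tag{8}$$

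We also use the inequality

$$-b-\log(1-b)\le b^2\qquad(|b|\le1/2).\tag{9}$$

We omit the round index when it is clear. In Step 1 of Algorithm 1 we have $\gamma\le\gamma|V_t|/K\le\varepsilon\le1/2$. Hence $p\in[0,1]^N$, its entries sum to $K$, and for $i\in V_t$,

$$p_i\ge\gamma,\qquad w_i\le2p_i,\qquad|w_i-p_i|\le2\varepsilon p_i+\gamma,\qquad|\hat x_i|\le2\hat y_i\le2/p_i.\tag{10}$$

In particular $w_i+\theta\le2p_i/\varepsilon$, so $\eta|\hat x_i|(w_i+\theta)\le1/2$.

**Removal of arms.** Let $\hat Y_i=\sum_{t\le T}\hat y_i(t)$, and let $\mathcal E$ be the event that $\hat Y_i\le2Y$ for all $i\in S$. On $\mathcal E$ we have $S\subseteq V_{T+1}$.

The martingale sum $\hat Y_i-\sum_{t\le T}y_i(t)\mathbf 1\{i\in V_t\}$ has variance at most $Y_i(T)/\gamma$. For $i\in S$, it exceeds $Y$ whenever $\hat Y_i>2Y$. Chebyshev's inequality gives

$$\mathbb P(\mathcal E^c)\le\sum_{i\in S}\frac{Y_i(T)}{\gamma Y^2}\le\frac1{\gamma Y}.$$

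Since $Z\le2Y$ always,

$$\mathbb E[Z\mathbf 1_{\mathcal E^c}]\le2/\gamma.\tag{11}$$

Moreover, $1/\gamma\le2\sqrt{NY}\le2Y$, so every arm has $\hat Y_i\le2Y+1/\gamma\le4Y$. Also $\mathbb E[\hat Y_i]\le Y_i(T)$. By (6),

$$\gamma\sum_i\mathbb E[\hat Y_i]\le4\gamma NY/k=4\varepsilon Y.\tag{12}$$

**Stability.** We claim that if $w>0$, $s\ge0$, and $|g|(w+\theta)\le1/2$, then

$$g(s-w)-d(s,w)\le g^2w(w+\theta).\tag{13}$$

For $s\le w$, this follows from $d(s,w)\ge(s-w)^2/(2w(w+\theta))$.

For $s>w$, use $\frac1{\xi(\xi+\theta)}\ge\frac w{(w+\theta)\xi^2}$ for $\xi\ge w$. With $\zeta=s/w-1$ and $b=g(w+\theta)$, the left side of (13) is at most

$$\frac w{w+\theta}\big[b\zeta-\zeta+\log(1+\zeta)\big]\le\frac w{w+\theta}\big[-b-\log(1-b)\big].$$

Now (9) proves the claim.

**Mirror descent.** Work on $\mathcal E$, and let $e$ be the indicator vector of $S$. Put $\Psi_t=\sum_{i\in V_t}d(e_i,w_i(t))$. The derivative of $d(\cdot,w)$ tends to $-\infty$ at zero, so $w(t+1)$ is positive on $V_{t+1}$. First-order optimality and the three-point identity for Bregman divergences give

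$$\eta\langle e-w(t+1),\hat x(t)\rangle\le\Psi_t-\Psi_{t+1}-\sum_{i\in V_t}d\big(w_i(t+1),w_i(t)\big).$$

An arm in $V_t\setminus V_{t+1}$ contributes zero to both sides, since $e_i=w_i(t+1)=0$. Adding $\eta\langle w(t+1)-w(t),\hat x(t)\rangle$ and applying (13) yields

$$\langle e-w(t),\hat x(t)\rangle\le\frac{\Psi_t-\Psi_{t+1}}\eta+\eta\sum_{i\in V_t}w_i(w_i+\theta)\hat x_i^2.$$

By (10), $w_i\hat x_i^2\le8\hat y_i$, so the last term is at most $\sum_i(2\varepsilon p_i+\gamma)\hat y_i$. Again by (10),

$$\langle w(t),\hat x(t)\rangle-\sum_{i\in a_t}x_i=\sum_{i\in a_t}\Big[(w_i-p_i)\frac{x_i}{p_i}+\gamma\frac{w_i}{p_i}\hat y_i\Big]\le\sum_i(2\varepsilon p_i+3\gamma)\hat y_i.$$

We have $d(0,K/N)=\log(1+K/k)\le\Lambda_k$ and $d(1,K/N)\le N/K$. Thus $\Psi_1\le2N\Lambda_k$. Since $\sum_ip_i\hat y_i=\sum_{i\in a_t}y_i$, summing over rounds shows that, for $n\le T$ with $Y_{\mathcal A}(n)\le Y$,

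$$\sum_{t\le n}\sum_{i\in S}\hat x_i(t)-X_{\mathcal A}(n)\le\frac{16N\Lambda_k}\varepsilon+4\varepsilon Y+4\gamma\sum_i\hat Y_i.\tag{14}$$

**Estimation error.** This step does not assume $\mathcal E$. Let $W_+(n)$ be the sum of $x_i(t)-\hat x_i(t)$ over $t\le n$ and $i\in S\cap V_t$ with $x_i(t)\ge0$. Define $W_-(n)$ in the same way for $x_i(t)<0$.

Fix a round and condition on the past. Put $b_i=\gamma x_i/(2p_i)\in[-\frac12,\frac12]$ for $i\in V_t$. Since $x_i^2\le y_i$, we have $\gamma\hat x_i/2\ge(b_i+b_i^2)I_i$. So (9) gives

$$\exp(-\gamma\hat x_i/2)\le1-b_iI_i.$$

Let $U$ be the set of arms that contribute to $W_-$, or to $W_+$, in this round. In the first case, $\prod_{i\in U}(1-b_iI_i)$ is a polynomial in the $I_i$ with nonnegative coefficients. In the second case, it is such a polynomial in the $1-I_i$. By (8),

$$\mathbb E\prod_{i\in U}(1-b_iI_i)\le\prod_{i\in U}(1-b_ip_i)\le\exp\Big(-\frac\gamma2\sum_{i\in U}x_i\Big).$$

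Therefore $\exp(\gamma W_+/2)$ and $\exp(\gamma W_-/2)$ are nonnegative supermartingales that start at $1$. Ville's maximal inequality gives $\mathbb P(\max_nW_\pm(n)\ge a)\le\exp(-\gamma a/2)$ for $a>0$. Integrating,

$$\mathbb E\big[\max_{0\le n\le T}W_\pm(n)\big]\le2/\gamma.\tag{15}$$

On $\mathcal E$, the regret $X_S(n)-X_{\mathcal A}(n)$ equals $W_+(n)+W_-(n)$ plus the left side of (14). Combining (11), (12), (14), and (15),

$$\mathbb E[Z]\le\frac{16N\Lambda_k}\varepsilon+20\varepsilon Y+\frac6\gamma\le(32+10+12)\sqrt{NY\Lambda_k}.\qquad∎$$

## B Proofs for the Lower Bounds

### Proof of Lemma 2

We drop the index $\pi$. Since $P$ is constant after round $T$,

$$G=\rho(z)C(\tau)+P(\min\{\tau,T\}).$$

This gives (i).

If $\tau\ge T$, round $\tau+1$ costs $Kc(z)$. Thus $\rho(z)(B-C(\tau))\le Kr(z)\le K$, which gives (ii), and also (iii) in this case.

If $\tau<T$, then (3) and (4) give $\rho(z)(B-C(\tau))\le K+\Delta Kc_{\max}$. Furthermore,

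$$P(T)-P(\tau)\le\Delta\big(C(T)-C(\tau)\big)\le\Delta\big(C(T)-B+Kc_{\max}\big).$$

Adding these two bounds proves (iii). ∎

### Proof of Lemma 3

The map $(r,c)\mapsto(1/c,r/c)$ takes segments to segments, so the image $\mathcal Q$ of $\bar{\mathcal O}$ is convex. By the definition of $\omega$, it contains a segment $\{s_0\}\times[\rho_0-\omega/2,\rho_0+\omega/2]$.

For $a,b\in[0,1]$ we have $(1-a)+(1-b)\ge1-ab$. Take $a=c_{\min}s_0$ and $b=1/(c_{\max}s_0)$. It follows that the image $(s_1,\rho_1)$ of either $u$ or $v$ satisfies

$$\frac{|s_1-s_0|}{\max\{s_0,s_1\}}\ge\frac\kappa2.$$

Let $(s_\xi,\rho_\xi)=(1-\xi)(s_0,\rho_0)+\xi(s_1,\rho_1)$. By convexity, for $0\le\xi\le1/2$ the set $\mathcal Q$ contains $\{s_\xi\}\times[\rho_\xi-\omega/4,\rho_\xi+\omega/4]$. Define

$$\lambda=\rho_{1/2},\qquad\mu=\max\Big\{\frac{|\rho_1-\rho_0|}2,\ \frac\omega4\Big\},\qquad\xi=\frac12-\frac\omega{8\mu}\in\Big[0,\frac12\Big).$$

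Then $[\lambda-\mu,\lambda+\mu]\subseteq[\rho_{\min},\rho_{\max}]$ and $|\rho_\xi-\lambda|\le\omega/4$. So both $(s_\xi,\lambda)$ and $(s_{1/2},\lambda)$ lie in $\mathcal Q$. Their preimages have ratio $\lambda$, and their costs $c_1>c_2$ satisfy

$$1-\frac{c_2}{c_1}=\frac{|s_\xi-s_{1/2}|}{\max\{s_\xi,s_{1/2}\}}\ge\frac\omega{8\mu}\cdot\frac\kappa2=\frac\Gamma{16\mu}.\qquad∎$$

### Proof of Lemma 4

**Parameters.** Let $n_s=\lfloor K/2^{s-1}\rfloor$ for $s\ge1$, and let $q\ge1$ be the last index with $n_q\ge k$. Then $2^{q-1}\le K/k<2^{q+1}$, and hence

$$\Lambda_k/3\le q\le3\Lambda_k/2.$$

For $s=1,\dots,q$, put

$$g_s=n_s-n_{s+1}=\lceil n_s/2\rceil,\qquad T_s=\Big\lfloor\frac L{qn_s}\Big\rfloor,\qquad h_s=n_sT_s,\qquad\epsilon_s=\frac1{12}\sqrt{\frac N{h_s}}.$$

Since $L/q\ge2N/3\ge n_s$, we have $N/3\le L/(2q)\le h_s\le L/q$. In particular $\epsilon_s\le1/4$. Also $\sum_sT_s\le L/k$.

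**Construction.** There are $q$ consecutive stages, and stage $s$ lasts $T_s$ rounds. Each stage has a set $H_s$ of $g_s$ *good* arms, chosen uniformly among the arms outside $F_s=H_1\cup\dots\cup H_{s-1}$. Note that $|F_s|=K-n_s$. Given these sets, all losses are independent, and in stage $s$:

- arms in $F_s$ have loss $0$;
- arms in $H_s$ have Bernoulli losses of mean $1/2-\epsilon_s$;
- all other arms have Bernoulli losses of mean $1/2$.

All losses after stage $q$ are $0$.

Let $S$ consist of $H_1\cup\dots\cup H_q$ and the $n_{q+1}$ other arms of smallest index. In stage $s$, exactly $n_s$ arms of $S$ lie outside $F_s$, and $g_s$ of them are good. The loss of $S$ in this stage is therefore at most $h_s$, and its mean is

$$h_s/2-\epsilon_sg_sT_s.\tag{16}$$

In particular $L_S(T)\le\sum_sh_s\le L$.

**Counted plays.** In every round of stage $s$, the algorithm must play at least $n_s$ arms outside $F_s$. List these plays by round, and within a round by arm index. Call the first $h_s$ of them *counted*. The total loss of the counted plays over all stages is at most $\min\{L_{\mathcal A}(T),L\}$, so it suffices to bound that total from below.

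**One stage.** Fix $s$ and drop it from $n,g,h,\epsilon,F,H$. Condition on all earlier stages and on the algorithm's random seed. Each arm in the list of counted plays is then determined by the preceding entries and their losses.

Let $m_i$ be the number of counted plays of arm $i$, so that $m_i\le T_s$ and $\sum_im_i=h$. Write $\mathbb E_U$ for expectation when the set of good arms is $U$. The counted plays have expected loss

$$h/2-\epsilon\,\mathbb E\sum_{i\in H}m_i.\tag{17}$$

We bound the last sum by the change of measure of Auer et al. (2002), removing one good arm as in Lattimore et al. (2018). Choose $i$ uniformly from $H$, and let $H'=H\setminus\{i\}$. Given $H'$, the arm $i$ is uniform among the arms outside $F\cup H'$. Their number is

$$N-K+\lfloor n/2\rfloor+1\ge\max\{3n/2,\ N/2\}.$$

Hence the average $\bar m$ of $\mathbb E_{H'}[m_i]$ over $(H',i)$ satisfies

$$\bar m\le\min\{2T_s/3,\ 2h/N\}.$$

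By the chain rule, the Kullback–Leibler divergence of the law of the counted list under $H'$ from its law under $H$ is

$$-\tfrac12\log(1-4\epsilon^2)\,\mathbb E_{H'}[m_i]\le4\epsilon^2\,\mathbb E_{H'}[m_i].$$

Pinsker's inequality gives $\mathbb E_H[m_i]\le\mathbb E_{H'}[m_i]+T_s\epsilon\sqrt{2\,\mathbb E_{H'}[m_i]}$. Averaging and applying Jensen's inequality,

$$\frac1g\,\mathbb E\sum_{i\in H}m_i\le\bar m+T_s\epsilon\sqrt{2\bar m}\le\frac23T_s+2T_s\epsilon\sqrt{\frac hN}=\frac56T_s.$$

Thus (17) exceeds (16) by at least $\epsilon gT_s/6\ge\epsilon h/12=\sqrt{Nh}/144$.

**All stages.** Summing over $s$, and using $h_s\ge L/(2q)$ and $q\ge\Lambda_k/3$,

$$\mathbb E\big[\min\{L_{\mathcal A}(T),L\}-L_S(T)\big]\ge\frac q{144}\sqrt{\frac{NL}{2q}}\ge\frac{\sqrt{NL\Lambda_k}}{144\sqrt6}\ge\frac{\sqrt{NL\Lambda_k}}{360}.\qquad∎$$
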